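# WHEN DOES THE KRYLOV FLOOR BIND EVERY FIRST-ORDER METHOD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent behavioral test of in-context regression compares a model with the Krylov floor, the least error attainable from $k$ prescribed gradient directions. A model below that floor might still be a first-order method that chooses other directions. We study this possibility for noiseless isotropic Gaussian regression with $n$ examples in $d$ dimensions. The rival evaluates the training loss and its gradient at the origin and at $k-1$ further points, where $k<\min(n,d)$. It chooses these points adaptively, without seeing the test input, and has unlimited computation.

For every $n\ge d+2$, the Krylov floor is *exactly* the optimal value over these rivals under a loss that gives extra weight to error along the estimate's own direction. This weight leaves the Krylov oracle's error unchanged. For ordinary prediction risk, the floor is within $1/d$ of optimal when $n\ge d+2$, and exactly optimal when $n\le d-7$. The main proof turns every posterior into a symmetric cone and applies the Gaussian correlation inequality. Exact optimality for ordinary risk when $n\ge d$ is not established.

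## 1 INTRODUCTION

Can a model's errors show that it is not running any first-order method? Anonymous (2027), the source paper for this work, gives a test for one family. It projects the true coefficient vector onto a Krylov space and uses the resulting error as a floor. Two trained transformers beat this floor on short contexts. The conclusion covers only methods whose outputs stay in that space. It leaves out random probes, learned preconditioners, nonlinear updates and aggregation of several runs.

We restrict only the rival's access to the data. Existing lower bounds for such rivals are asymptotic, or determine worst-case query counts up to constants or logarithms in large dimension. They do not give a numerical threshold for 22 examples in 20 dimensions.

The difficulty is that an arbitrary probe destroys the isotropy that makes Krylov iterations solvable. We restore a weaker symmetry by telling the rival a noisy upper bound on the norm of the coefficient vector. For one choice of noise, a size-biased posterior becomes a symmetric elliptic cone, whatever probes were made. Small estimation error requires this cone to be wide, and the Krylov probe keeps it widest.

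Our contributions are:

- **An exact optimum over adaptive methods.** For $n\ge d+2$ and $k<d$, the Krylov floor is the minimum of a directionally weighted squared loss over all $k$-step first-order methods (Theorem 1).
- **Finite-sample floors for ordinary risk.** The optimum is within $1/d$ of the Krylov floor for $n\ge d+2$ (Corollary 2). A multiplicative bound holds for $n\ge d+3$ (Proposition 3). The two coincide for $n\le d-7$ (Theorem 4).
- **An exclusion without a span assumption.** At $n=22$ and $d=20$, the source paper's reported risks exclude every eight-step first-order method whose probes do not depend on the test input (Section 4).

## 2 Separation from all first-order methods

### 2.1 Task, risk, and an adaptive rival

Let $X\in\mathbb R^{n\times d}$ have iid $N(0,1)$ entries, let $w\sim N(0,I_d)$ be independent of $X$, and put
$$y=Xw,\qquad S=X^\top X/n,\qquad r=Sw,\qquad \nu=n-d.$$
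Throughout, $1\le k<\min(n,d)$. Let $P_k$ project onto $\mathcal K_k=\operatorname{span}\{r,Sr,\dots,S^{k-1}r\}$. The Krylov floor is
$$F_{n,k}^2=\tfrac1d\,\mathbb E\|(I-P_k)w\|^2 .$$

A **$k$-step method** receives $r$ and $\|y\|^2$. It chooses probes $v_1,\dots,v_{k-1}$ in sequence, observes each $Sv_j$, and returns $\hat w\in\mathbb R^d$. All choices are arbitrary measurable functions of earlier observations and an independent random seed. This is the information in $k$ evaluations of the training loss and gradient, the first at zero. Define
$$R^*_{n,k}=\inf\ \tfrac1d\,\mathbb E\|w-\hat w\|^2,$$
with the infimum over all $k$-step methods.

The definition covers predictions $f$ that depend arbitrarily on the final transcript and an independent test input $q\sim N(0,I_d)$. Indeed, $\hat w=\mathbb E_q[qf]$ is then a $k$-step output, and $\mathbb E(f-q^\top w)^2\ge\mathbb E\|\hat w-w\|^2$.

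The oracle $P_kw$ is itself a $k$-step method, because
$$\langle w,r\rangle=\|y\|^2/n,\qquad \langle w,Sv\rangle=\langle r,v\rangle .\tag{1}$$
It is Craig's minimal-error iteration (Craig, 1955; see also Goujaud et al., 2024). Thus $R^*_{n,k}\le F^2_{n,k}$.

### 2.2 The floor is an exact optimum

Suppose $\nu\ge2$. Draw $\xi\sim\chi^2_{\nu-1}$ independently, and put $B^2=\|w\|^2+\xi$. For $\|\hat w\|<B$, define
$$\ell_B(\hat w,w)=\|w-\hat w\|^2+\frac{\langle\hat w,\,w-\hat w\rangle^2}{B^2-\|\hat w\|^2}.\tag{2}$$
The second term reweights one direction. It vanishes whenever $\hat w$ is an orthogonal projection of $w$.

**Theorem 1 (Exact first-order floor).** *Let $n\ge d+2$ and $1\le k<d$. Among $k$-step methods that are also given $B$ and return $\|\hat w\|<B$,*
$$\min\ \tfrac1d\,\mathbb E\,\ell_B(\hat w,w)=F^2_{n,k}.$$
*The minimum is attained by $P_kw$, which does not use $B$.*

### 2.3 Consequences for ordinary risk

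The auxiliary variable $B$ can be eliminated. Let $\bar w=\hat w/\|\hat w\|$, using a fixed unit vector if $\hat w=0$. Split $\mathbb E\|w-\hat w\|^2=R_\perp+R_\parallel$, where
$$R_\perp=\mathbb E\|w-\langle\bar w,w\rangle\bar w\|^2,\qquad R_\parallel=\mathbb E\langle\bar w,w-\hat w\rangle^2 .$$
Both terms can be estimated from a model's recovered coefficients.

**Corollary 2 (Behavioral certificate).** *If $n\ge d+2$ and $1\le k<d$, every $k$-step method satisfies*
$$R_\perp+\min\Big\{1,\sqrt{(n-1)R_\parallel}\Big\}\ \ge\ dF^2_{n,k},\tag{3}$$
*with equality for $P_kw$. In particular,*
$$F^2_{n,k}-1/d\ \le\ R^*_{n,k}\ \le\ F^2_{n,k}.\tag{4}$$
*Every adaptive choice of probes also satisfies*
$$\tfrac1d\,\mathbb E\operatorname{dist}\big(w,\operatorname{span}\{r,Sv_1,\dots,Sv_{k-1}\}\big)^2\ge F^2_{n,k}.\tag{5}$$

By (4), free choice of probes and output saves at most the prior variance of one coordinate. By (5), it saves nothing if the output is a combination of observed gradients, even with oracle coefficients.

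Bound (4) is strongest near interpolation. For $n\ge d$, the Gaussian law of Paquette & Trogdon (2023, Theorem 1.2(b)), as applied in Appendix G of the source paper, gives
$$F_{n,k}^2=\mathbb E\Big(1+\sum_{j=1}^k\prod_{i=1}^j\chi^2_{n-i+1}/\chi^2_{d-i}\Big)^{-1}$$
with independent chi-square variables. For $k\le d-3$, the $i$th ratio has mean $1+(\nu+3)/(d-i-2)$. Jensen's inequality and (4) then give
$$\frac{R^*_{n,k}}{F^2_{n,k}}\ge1-\frac{k+1}{d}\exp\Big(\frac{k(\nu+3)}{d-k-2}\Big).$$
The ratio tends to one when $\nu\ge2$ is fixed and $k=o(d)$.

When $F^2_{n,k}\le1/d$, the lower bound in (4) is empty. The next bound remains positive. It uses the Krylov oracle's mean error in place of its root-mean-square error.

**Proposition 3 (Multiplicative floor).** *If $n\ge d+3$ and $1\le k<d$, then*
$$R^*_{n,k}\ \ge\ \frac{3\pi}{20}\cdot\frac{d-k}{d-1}\cdot\frac{\big(\mathbb E\|(I-P_k)w\|\big)^2}{d}.$$

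For sufficiently short contexts no correction is needed.

**Theorem 4 (Underdetermined contexts).** *If $n\le d-7$ and $1\le k<n$, then $R^*_{n,k}=F^2_{n,k}$.*

Section 3 proves Theorem 1 and Corollary 2. Appendices A and B prove the other two statements.

## 3 The geometry of adaptive probes

### 3.1 What a transcript reveals

We may assume that the probes are orthonormal. Orthogonalizing loses no information, and a redundant probe can be replaced by a new direction. Let $\mathcal F_m$ be the information after $m\le k-1$ probes, including the seed and, when used, $B$. Put $V_m=\operatorname{span}\{v_1,\dots,v_m\}$, and let $\Pi_m$ project onto $V_m^\perp$. At a fixed time $m$, write
$$z=\Pi_mw,\qquad z^+=\Pi_{m+1}w,\qquad N=n-1-m,\qquad p=d-1-m .$$
Then $\dim V_m^\perp=p+1$ and $N-p=\nu$.

Apply Gram–Schmidt to $y,Xv_1,Xv_2,\dots$ to obtain $u_0,u_1,u_2,\dots$, and set $x_j=X^\top u_j$. Then
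$$x_0=nr/\|y\|,\qquad nSv_j=\sum_{i\le j}\langle x_i,v_j\rangle x_i,\qquad\langle x_j,v_j\rangle>0 .\tag{6}$$
Hence, given the probes, the observations and $(\|y\|,x_0,\dots,x_m)$ determine each other. For $j\ge1$, the vector $x_j$ is orthogonal to $w$ and to $V_{j-1}$. Put $b=x_0/\|y\|$ and
$$H_m=\{x_1,\dots,x_m\}^\perp,\qquad A_m=\{w'\in H_m:\langle b,w'\rangle=1\}.$$
The affine space $A_m$ contains $w$ and has dimension $p$. The matrix $(\langle x_i,v_j\rangle)_{1\le i,j\le m}$ is triangular and invertible, so $\Pi_m:H_m\to V_m^\perp$ is a bijection. We use it to regard linear and quadratic forms on $H_m$ as forms on $V_m^\perp$.

Part (a) below adapts the Wishart conditioning argument of Braverman et al. (2020).

**Lemma 5 (Response and posterior).**

*(a) Let $v=v_{m+1}$, and let $\hat v$ be the unit vector along the component of $v$ orthogonal to $z$. Given $(w,\mathcal F_m)$,*
$$x_{m+1}=\chi\hat v+\eta,$$
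*where $\chi^2\sim\chi^2_N$ and $\eta$ is an independent standard Gaussian on $V_m^\perp\cap\{z,v\}^\perp$.*

*(b) If $w$ has density $\pi$ given the initial side information, then its density on $A_m$ given $\mathcal F_m$ is proportional to $\pi(w)\|z\|^{-N}$.*

*Proof.* We prove both parts by induction, together with the following claim. Given $(w,\mathcal F_m)$, the block $X_m$ of $X$ from $\operatorname{span}(w,V_m)^\perp$ to $\{u_0,\dots,u_m\}^\perp$ is a standard Gaussian $N\times p$ matrix.

Initially, separate the column $Xw/\|w\|$ from the others, and resolve the others along and orthogonally to $u_0$. This gives the claim for $m=0$, and
$$x_0=\chi w/\|w\|+\eta,\qquad \|y\|=\chi\|w\|,\qquad\chi^2\sim\chi_n^2,\tag{7}$$
where $\eta$ is an independent standard Gaussian on $w^\perp$. The conditional density of $x_0$ is proportional to $\langle x_0,w/\|w\|\rangle_+^{n-1}e^{-\|x_0\|^2/2}$. The law of $(x_0,\|y\|)$ therefore depends on $w$ through
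$$\|w\|^{-(n-1)}\,\delta(\langle x_0,w\rangle-\|y\|).$$
This proves (b) for $m=0$.

At time $m$, part (b) shows that $v$ is almost surely not parallel to $z$. We have $u_{m+1}=X_m\hat v/\|X_m\hat v\|$ and $x_{m+1}=X_m^\top u_{m+1}$. Separating the column $X_m\hat v$ in the same way gives (a) and an independent Gaussian block $X_{m+1}$.

By (a), the law of $x=x_{m+1}$ on $V_m^\perp$ is a constant times
$$\langle x,\hat v\rangle_+^{N-1}e^{-\|x\|^2/2}\,\|z\|\,\delta(\langle x,w\rangle)\,dx .$$
On its support, $\langle x,\hat v\rangle=\langle x,v\rangle\|z\|/\|z^+\|$. Its dependence on $w$ is thus
$$\|z\|^{N}\|z^+\|^{-(N-1)}\,\delta(\langle x,w\rangle).$$
Multiplying by $\pi(w)\|z\|^{-N}$ gives (b) at time $m+1$. Here each delta function is interpreted by the coarea formula. Its Jacobian with respect to $w$ is independent of $w$, since the constraint is linear. □

### 3.2 How one probe changes an angle

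A linear form on $H_m$ is represented by a vector $\beta\in V_m^\perp$. With $v=v_{m+1}$ and $x=x_{m+1}$, its restriction to $H_{m+1}$ is represented by
$$\beta^+=\beta-\frac{\langle\beta,v\rangle}{\langle x,v\rangle}\,x\ \in V_{m+1}^\perp .\tag{8}$$

**Lemma 6 (Angle update).** *Let $\beta\in V_m^\perp$ be an $\mathcal F_m$-measurable unit vector. Write $v=\cos\theta\,\beta+\sin\theta\,\gamma$, with $\gamma\in V_m^\perp$ a unit vector orthogonal to $\beta$. With $\chi$ from Lemma 5(a), put $g=\chi z/\|z\|$ and $g_0=\langle g,\beta\rangle$. Let $G$ be the component of $g$ orthogonal to $\beta$ and $\gamma$. Given $(w,\mathcal F_m,\chi)$,*
$$\tan^2\angle(z^+,\beta^+)\ \overset{\rm law}=\ \|\sin\theta\,G+\cos\theta\,\eta'\|^2/g_0^2,$$
*where $\eta'$ is a standard Gaussian on $V_m^\perp\cap\{\beta,\gamma\}^\perp$.*

*Proof.* Let $\Pi$ project onto $V_m^\perp\cap\{z,v\}^\perp$, which is the orthogonal complement of $z^+$ in $V_{m+1}^\perp$. Since $\langle\beta^+,z^+\rangle=\langle\beta,z\rangle$ and $\langle x,v\rangle=\chi\|z^+\|/\|z\|$,
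$$|\tan\angle(z^+,\beta^+)|=\frac{\|z^+\|\,\|\Pi\beta^+\|}{|\langle\beta,z\rangle|}=\frac1{|g_0|}\Big\|\frac{\chi\|z^+\|}{\|z\|}\Pi\beta-\cos\theta\,\eta\Big\|.$$
The length of the first vector inside the last norm is the volume spanned by $v,g,\beta$. Computed in the order $\beta,v,g$, this volume is $|\sin\theta|\,\|G\|$. Both $\eta$ and $\eta'$ are standard Gaussians in dimension $p-1$, so rotational invariance finishes the proof. □

### 3.3 Every posterior becomes a symmetric cone

For the rest of this section, assume $\nu\ge2$ and put $a=(\nu-1)/2>0$. Define a size-biased expectation by
$$\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[\xi\,\cdot\,]/(2a).$$
Under this law, $(X,w)$ is unchanged and $\xi$ is an independent $\chi^2_{\nu+1}$ variable. Given $B$, the density of $w$ is proportional to $(B^2-\|w\|^2)_+^a$. Lemmas 5 and 6 still apply.

Consider the quadratic form
$$Q(w')=B^2\langle b,w'\rangle^2-\|w'\|^2$$
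on $H_m$. It equals $\xi>0$ at the true $w$, and is negative definite on $H_m\cap b^\perp$. There is therefore an $\mathcal F_m$-measurable orthonormal basis $e_0,\dots,e_p$ of $V_m^\perp$ in which
$$Q(z)=\lambda_0z_0^2-\sum_{i=1}^p\lambda_iz_i^2,\qquad\lambda_0,\dots,\lambda_p>0 .$$
We call $e_0$ the *axis*. Let $g=\pm\chi z/\|z\|$, with an independent fair sign and an independent $\chi^2\sim\chi^2_N$.

**Lemma 7 (Cone law).** *Under $\widetilde{\mathbb E}$, the density of $g$ given $\mathcal F_m$ is proportional to $Q(g)_+^a\,e^{-\|g\|^2/2}$.*

*Proof.* Let $b_m\in V_m^\perp$ represent the form $b$. By Lemma 5(b), $z$ has density proportional to $Q(z)_+^a\|z\|^{-N}$ on the hyperplane $\langle b_m,z\rangle=1$. Write $z=\omega/\langle b_m,\omega\rangle$ with $\|\omega\|=1$. The Jacobian is proportional to $|\langle b_m,\omega\rangle|^{-(p+1)}$, so the signed direction has density proportional to
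$$Q(\omega)_+^a\,|\langle b_m,\omega\rangle|^{\,N-2a-p-1}=Q(\omega)_+^a .$$
The stated density has the same angular part. Its radius is independent of its direction, and its squared radius is chi-square with $p+1+2a=N$ degrees of freedom. □

The disappearance of $b_m$ is the reason for the choice of $\xi$.

For a quadratic form $h$, set $\Lambda(h)=2a\,\widetilde{\mathbb E}[h(g)/Q(g)\mid\mathcal F_m]$, and put $Z_i=\Lambda(z_i^2)$. The function $Q_+^a$ is locally absolutely continuous on coordinate lines. Gaussian integration by parts in each coordinate gives $\lambda_0Z_0=\widetilde{\mathbb E}[g_0^2\mid\mathcal F_m]-1$ and
$$\kappa_i:=\lambda_iZ_i=1-\widetilde{\mathbb E}[g_i^2\mid\mathcal F_m]\le1\qquad(1\le i\le p).\tag{9}$$
Write $Y_m=g_0^2$ and $K_m=\sum_{i\ge1}\kappa_i$. Since $\widetilde{\mathbb E}[\|g\|^2\mid\mathcal F_m]=N$,
$$K_m=\widetilde{\mathbb E}[Y_m\mid\mathcal F_m]-\nu .\tag{10}$$
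The ratio $h/Q$ is scale invariant, and the cone law is invariant under sign changes of coordinates. Thus every nonnegative $\mathcal F_m$-measurable quadratic form satisfies
$$\mathbb E\,h(w)=\widetilde{\mathbb E}\,\Lambda(h),\qquad\Lambda(h)=\sum_{i=0}^ph(e_i)Z_i .\tag{11}$$

**Lemma 8 (The axis is best aligned).** *For every $\mathcal F_m$-measurable unit vector $\beta\in V_m^\perp$ and every $t\ge0$,*
$$\widetilde{\mathbb E}[e^{-tY_m}\mid\mathcal F_m]\le\widetilde{\mathbb E}[e^{-t\langle\beta,g\rangle^2}\mid\mathcal F_m].$$

*Proof.* Put $M=(I+2t\beta\beta^\top)^{-1/2}$. Up to a factor independent of $\beta$, the right side is $\mathbb E\,Q(M\zeta)_+^a$ for a standard Gaussian $\zeta$. This is a nondecreasing function of each eigenvalue of $MQM$.

By Ostrowski's theorem (Horn & Johnson, 2013, Theorem 4.5.9), each ordered eigenvalue of $MQM$ is the corresponding eigenvalue of $Q$ times a number between the extreme eigenvalues of $M^2$. These are $(1+2t)^{-1}$ and $1$. So the positive eigenvalue is at least $\lambda_0/(1+2t)$, and the negative ones are at least $-\lambda_i$. The choice $\beta=e_0$ attains all these bounds. □

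### 3.4 Krylov probes keep the cone widest

The *Krylov method* takes $v_{m+1}$ along $\Pi_mx_m$. By (6), this gives $V_{m+1}=\operatorname{span}\{x_0,\dots,x_m\}=\mathcal K_{m+1}$. We use the same definition of $v_{m+1}$ at the final time, when it is not probed.

Put $\mu=P_{m+1}w$. Then $H_m=\mathbb R\mu\oplus V_{m+1}^\perp$, and for $\delta\in V_{m+1}^\perp$,
$$Q(c\mu+\delta)=c^2(B^2-\|\mu\|^2)-\|\delta\|^2 .$$
Since $\Pi_m\mu$ is parallel to $v_{m+1}$, the axis is $v_{m+1}$ and $\lambda_1=\dots=\lambda_p=1$. Marking this method by a superscript $\rm Kr$, we obtain from (11)
$$\widetilde{\mathbb E}K^{\rm Kr}_{k-1}=\mathbb E\|(I-P_k)w\|^2=dF_{n,k}^2 .\tag{12}$$

The Gaussian correlation inequality states that closed, origin-symmetric convex sets are nonnegatively correlated under a centered Gaussian measure (Royen, 2014; Latała & Matlak, 2017). By integration over level sets, the same holds for bounded nonnegative functions whose superlevel sets have these properties.

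**Proposition 9 (Comparison).** *For every method, every $m\le k-1$ and every $t\ge0$,*
$$\widetilde{\mathbb E}\,e^{-tY_m}\le\widetilde{\mathbb E}\,e^{-tY_m^{\rm Kr}} .$$
*Consequently $\widetilde{\mathbb E}K_{k-1}\ge dF^2_{n,k}$.*

*Proof.* The two sides agree at $m=0$. For the inductive step, apply Lemma 8 at time $m+1$ to the direction of $e_0^+$, the update (8) of the current axis. Then apply Lemma 6 with $\beta=e_0$. Its vector $g$ agrees up to sign with that of Lemma 7, and the sign has no effect below. With an independent $U\sim\chi^2_{N-1}$, we get
$$\widetilde{\mathbb E}\,e^{-tY_{m+1}}\le\widetilde{\mathbb E}\exp\Big(-\frac{tUg_0^2}{g_0^2+\|\sin\theta\,G+\cos\theta\,\eta'\|^2}\Big).\tag{13}$$

Condition on $(\mathcal F_m,g_0,U)$. By Lemma 7, the law of $(g_1,\dots,g_p,\eta')$ is a standard Gaussian reweighted by
$$\Big(\lambda_0g_0^2-\sum_{i\ge1}\lambda_ig_i^2\Big)_+^a .$$
This weight has symmetric convex superlevel sets. So does one minus the exponential in (13). By the correlation inequality, removing the weight can only increase the conditional mean of the exponential. Without the weight, $\sin\theta\,G+\cos\theta\,\eta'$ is a standard Gaussian in dimension $p-1$, for every $\theta$. Therefore
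$$\widetilde{\mathbb E}\,e^{-tY_{m+1}}\le\widetilde{\mathbb E}\,\Phi(Y_m),\qquad\Phi(s)=\mathbb E\exp\Big(-\frac{tUs}{s+\chi^2_{p-1}}\Big).\tag{14}$$

Both steps are equalities for the Krylov method. There $\theta=0$, so the exponential does not involve $g_1,\dots,g_p$. Also $e_0^+=-\Pi_{m+1}x_{m+1}/\langle x_{m+1},v_{m+1}\rangle$ lies along the next axis.

For $u,c>0$, the function $s\mapsto e^{-us/(s+c)}$ is the Laplace transform of a sum of a Poisson($u$) number of independent exponentials of rate $c$. Hence $\Phi$ is a probability mixture of functions $s\mapsto e^{-t's}$ with $t'\ge0$. The inductive hypothesis gives
$$\widetilde{\mathbb E}\,\Phi(Y_m)\le\widetilde{\mathbb E}\,\Phi(Y_m^{\rm Kr})=\widetilde{\mathbb E}\,e^{-tY^{\rm Kr}_{m+1}} .$$

Finally, $(1-e^{-tY})/t\uparrow Y$ as $t\downarrow0$. Thus $\widetilde{\mathbb E}Y_{k-1}\ge\widetilde{\mathbb E}Y_{k-1}^{\rm Kr}$, and (10) and (12) give the last claim. □

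### 3.5 From cones to losses

Take $m=k-1$.

*Proof of Theorem 1.* Define a linear form and a quadratic form by
$$\varphi(w')=\frac{B^2\langle b,w'\rangle-\langle\hat w,w'\rangle}{\sqrt{B^2-\|\hat w\|^2}},\qquad h_{\hat w}=\varphi^2-Q .$$
Expanding shows that $h_{\hat w}(w')=\ell_B(\hat w,w')$ whenever $\langle b,w'\rangle=1$. By homogeneity and continuity, $h_{\hat w}\ge0$ everywhere. In particular,
$$h_{\hat w}(e_0)\ge0,\qquad h_{\hat w}(e_i)=\varphi(e_i)^2+\lambda_i\ge\lambda_i\quad(i\ge1).\tag{15}$$
By (11) and Proposition 9,
$$\mathbb E\,\ell_B(\hat w,w)=\widetilde{\mathbb E}\,\Lambda(h_{\hat w})\ge\widetilde{\mathbb E}K_{k-1}\ge dF_{n,k}^2 .$$
The output $P_kw$ has norm less than $B$ and is orthogonal to its error, so it attains equality. □

*Proof of Corollary 2.* By (1), the projection in (5) is a $k$-step output. It is orthogonal to its error, so Theorem 1 gives (5).

For (3), put $s=\langle\bar w,w\rangle$. For any $\mathcal F_m$-measurable $c$ with $|c|<B$, Theorem 1 applied to the output $c\bar w$ gives
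$$R_\perp+\mathbb E\,\rho(w)^2\ge dF_{n,k}^2,\qquad\rho(w')=\frac{B\big(\langle\bar w,w'\rangle-c\langle b,w'\rangle\big)}{\sqrt{B^2-c^2}} .$$
We make two choices of $c$.

*First choice.* Let $\mu_*$ be the point of $A_m$ corresponding to the axis. It exists and satisfies $\|\mu_*\|<B$, because $Q(e_0)>0$. Take $c=\langle\bar w,\mu_*\rangle$, so that $\rho(e_0)=0$.

With $\varphi$ defined from $c\bar w$, we have $\rho^2\le\varphi^2-Q$, and $\varphi(e_0)^2\ge\lambda_0>0$. For any $z'\perp e_0$, choose $t$ with $\varphi(z'+te_0)=0$. Then
$$\rho(z')^2\le-Q(z'+te_0)\le\sum_{i\ge1}\lambda_i(z'_i)^2 .$$
Hence $\sum_{i\ge1}\rho(e_i)^2/\lambda_i\le1$. Equations (9) and (11) now give $\mathbb E\rho(w)^2\le1$.

*Second choice.* Put
$$\alpha_\pm=\mathbb E[(B\pm s)^2\mid\mathcal F_m]^{1/2},\qquad\sigma=\mathbb E[B^2-s^2\mid\mathcal F_m]\ge0,$$
and take $c=B(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)$. Then
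$$\rho(w)=\frac{\alpha_-(B+s)-\alpha_+(B-s)}{2\sqrt{\alpha_+\alpha_-}},\qquad\mathbb E[\rho(w)^2\mid\mathcal F_m]=\frac{\alpha_+\alpha_--\sigma}{2}.$$
Since $\alpha_+^2\alpha_-^2-\sigma^2=4B^2\operatorname{Var}(s\mid\mathcal F_m)$, the last quantity is at most $B\sqrt{\operatorname{Var}(s\mid\mathcal F_m)}$. Now $\mathbb EB^2=n-1$ and $\mathbb E\operatorname{Var}(s\mid\mathcal F_m)\le R_\parallel$. Cauchy–Schwarz gives $\mathbb E\rho(w)^2\le\sqrt{(n-1)R_\parallel}$.

This proves (3), and (4) follows. □

## 4 Consequences for the audited models

We ran no new experiments. The following comparisons use the source paper's values at $n=22$ and $d=20$. They inherit its Monte Carlo error and approximate confidence coverage.

**Eight steps are excluded.** Its Table 14 gives $F_{22,8}\approx0.24497$, so (4) yields
$$R^*_{22,8}\ge F^2_{22,8}-0.05\approx0.0100 .$$
Its Table 11 gives upper confidence bounds of $0.00475$ and $0.00585$ on the two models' risks. Both models therefore outperform every eight-step method of Section 2.1. By the triangle inequality, each is at signal-normalized RMS distance at least $0.02$ from every such predictor.

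**Twelve steps need one more measurement.** The same tables give $dF_{22,12}^2\approx0.531$ and $R_\perp\le0.117$ for both models. By (3), all twelve-step methods would be excluded if $R_\parallel\le0.008$. This is about twice the value obtained by spreading the reported error evenly over 20 directions. The source paper does not report $R_\parallel$, so we do not claim this exclusion.

## 5 Relation to prior evidence

**Behavioral comparisons.** Garg et al. (2022) introduced the regression benchmark, and Fu et al. (2024) compare trained transformers with particular first- and second-order solvers. Anonymous (2027) contributes the oracle floor and the exclusion test. Its exact law comes from Paquette & Trogdon (2023). We relate that floor to methods defined by their access to information.

**Average-case optimality.** Pedregosa & Scieur (2020) optimize within oblivious polynomial methods. Celentano et al. (2020) and Montanari & Wu (2024) prove optimality of message passing among broad classes of first-order methods. They allow more general priors and noise, but take $n,d\to\infty$ with a fixed number of iterations. Our bounds hold at finite sizes and for every budget below $\min(n,d)$.

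**Query lower bounds.** Braverman et al. (2020) use Wishart conditioning to obtain nearly linear lower bounds in the dimension. Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026) simulate adaptive probes by block Krylov iterations. Those arguments give worst-case complexities up to constants, in dimension at least of the order of the squared budget. Theorem 1 instead determines an optimal expected loss exactly.

**Geometric tools.** The loss (2) equals $(B^2-\|w\|^2)\sinh^2$ of the hyperbolic distance between $w$ and $\hat w$ in the Klein model of the radius-$B$ ball. That model, Ostrowski's theorem and the correlation inequality are established tools. To our knowledge, the cone law and the comparison of adaptive probes in Proposition 9 are new.

## 6 DISCUSSION AND LIMITATIONS

**What remains unproved.** We have not shown that $R^*_{n,k}=F^2_{n,k}$ when $n\ge d$. Theorem 1 is exact for the weighted loss, and its consequences for ordinary risk lose an additive or multiplicative term. For $n\ge d+2$, (3) shows that any improvement on the floor must have $R_\parallel>0$. Our lower bounds do not cover $d-6\le n\le d+1$.

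**Scope of the rival.** The class includes preconditioners that are pretrained or built from the transcript, nonlinear updates, and ensembles whose products are all counted. Probes cannot depend on the test input. Reading the diagonal of $S$ and multiplying matrices are not free operations, so Jacobi preconditioning and Newton-type matrix iterations are not excluded at their nominal iteration counts.

**Scope of the task.** The proofs use an isotropic Gaussian design, a Gaussian coefficient vector and noiseless labels.

## 7 CONCLUSION

The Krylov floor was defined by restricting update directions. For noiseless Gaussian regression it also limits what adaptive gradient evaluations can reveal. It is the exact optimum under a directionally weighted loss when $n\ge d+2$, and under ordinary risk when $n\le d-7$. A behavioral audit can therefore exclude first-order explanations without specifying their update rules.

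## A THE MULTIPLICATIVE FLOOR

We prove Proposition 3 in the notation of Section 3.3. Now $a\ge1$. At the final time, $p=d-k$. Write $K=K_{k-1}$ and $R=\|(I-P_k)w\|^2$.

**Ordering the moments.** Write $Q(g)=\sum_{i\ge0}c_ig_i^2$. Up to a common factor, $Z_i$ is the Gaussian integral of $g_i^2\Psi(Q(g))$, where $\Psi(s)=s^{a-1}\mathbf 1_{s>0}$ is nondecreasing. Exchanging $g_i$ and $g_j$ lowers $Q$ by $(c_i-c_j)(g_i^2-g_j^2)$. Symmetrizing the integral for $Z_i-Z_j$ shows that $c_i\ge c_j$ implies $Z_i\ge Z_j$. Thus $Z_0$ is largest, and the other $Z_i$ are ordered oppositely to the $\lambda_i$.

The error $\|w-\hat w\|$ is at least the distance from $z$ to a line containing $0$ and $\Pi_{k-1}\hat w$. Apply (11) to this squared distance, then Chebyshev's sum inequality, then Cauchy–Schwarz:
$$\mathbb E\|w-\hat w\|^2\ge\widetilde{\mathbb E}\sum_{i\ge1}Z_i\ge p\,\widetilde{\mathbb E}\frac{K}{\sum_{i\ge1}\lambda_i}\ge\frac{p\,(\widetilde{\mathbb E}\sqrt K)^2}{\widetilde{\mathbb E}\sum_{i\ge1}\lambda_i}.\tag{16}$$

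**The denominator.** Take the form $h_w$ of Section 3.5, with the true $w$ in place of $\hat w$. With $J=I-wb^\top$,
$$h_w(w')=\|Jw'\|^2+\langle w,Jw'\rangle^2/\xi .$$
It is a sum of squares of linear forms that vanish at $w$. Let $\Theta_m$ be its trace as a form on $V_m^\perp$. The inequalities (15) are algebraic and also hold for $h_w$, so $\Theta_m\ge\sum_{i\ge1}\lambda_i$.

If $\beta\perp z$ represents one of these linear forms, (8) and Lemma 5(a) give $\beta^+=\beta-\langle\beta,\hat v\rangle(\hat v+\eta/\chi)$. Hence
$$\widetilde{\mathbb E}\big[\|\beta^+\|^2\mid w,\mathcal F_m\big]=\|\beta\|^2-\langle\beta,\hat v\rangle^2\Big(1-\frac{p-1}{N-2}\Big)\le\|\beta\|^2 .$$
Summing over the forms gives $\widetilde{\mathbb E}\Theta_m\le\widetilde{\mathbb E}\Theta_0$. By (7),
$$\Theta_0=d-1+\frac{\|\eta\|^2}{\chi^2}\Big(1+\frac{\|w\|^2}{\xi}\Big).$$
Since $\widetilde{\mathbb E}\xi^{-1}=1/(\nu-1)$, $\nu\ge3$ and $n\ge5$,
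$$\widetilde{\mathbb E}\sum_{i\ge1}\lambda_i\le(d-1)\Big(1+\frac{n-1}{(n-2)(\nu-1)}\Big)\le\frac53(d-1).\tag{17}$$

**The numerator.** Put $W=\sum_{i\ge1}\lambda_ig_i^2/Q(g)$. Rescaling $g_0$ in Lemma 7 gives
$$(1+2t)^{\nu/2}\,\widetilde{\mathbb E}[e^{-tY_{k-1}}\mid\mathcal F_{k-1}]=\widetilde{\mathbb E}[(1-2tW)_+^a\mid\mathcal F_{k-1}].$$
The right side is at least $(1-tK)_+$, because $(1-s)_+^a\ge1-as$ for $s\ge0$. For the Krylov method, $W=R/\xi$, where $\xi$ is independent of $R$ with density proportional to $\xi^ae^{-\xi/2}$. In that case the right side has mean $\mathbb Ee^{-tR}$. Proposition 9 therefore gives
$$\widetilde{\mathbb E}\min(1,tK)\ge\mathbb E(1-e^{-tR}).$$
Integrating against $t^{-3/2}\,dt$ on $(0,\infty)$ yields $4\,\widetilde{\mathbb E}\sqrt K\ge2\sqrt\pi\,\mathbb E\sqrt R$. Substituting this and (17) into (16) proves the proposition. □

## B UNDERDETERMINED CONTEXTS

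We prove Theorem 4. No variable $B$ is used. Let $b_m\in V_m^\perp$ represent the form $b$, so that $b_{m+1}=b_m^+$. Put $\tau_m=\tan^2\angle(z,b_m)$. For the Krylov method, $b$ vanishes on $V_{m+1}^\perp$, so $b_m$ is parallel to the next probe.

**Risk is bounded by an angle.** Take $m=k-1$, and let $s=U/\|z\|^2$ with an independent $U\sim\chi_N^2$. By Lemma 5(b), the law of $w$ given $(\mathcal F_m,s)$ is Gaussian on $A_m$, with density proportional to $\exp(-\|w\|^2/2-s\|z\|^2/2)$. Its mean $\mu$ satisfies
$$\mathbb E\big[\|w-\mu\|^2+s\|z-\Pi_m\mu\|^2\mid\mathcal F_m,s\big]=p .$$
The vector $b_m/\|b_m\|^2$ is $\mathcal F_m$-measurable and is the projection of $z$ onto $b_m$. Using the optimality of the conditional mean twice,
$$\mathbb E\|w-\hat w\|^2\ge\mathbb E\|w-\mu\|^2\ge p-\mathbb E\,s\Big\|z-\frac{b_m}{\|b_m\|^2}\Big\|^2=p-N+N\,\mathbb E\frac1{1+\tau_m}.\tag{18}$$
For the Krylov method, symmetry gives $\mu=P_kw$ and $\Pi_m\mu=b_m/\|b_m\|^2$, so both inequalities are equalities. It remains to show that this method minimizes the last expectation.

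**One step.** At a general time $m$, condition on $(w,\mathcal F_m)$ and apply Lemma 6 with $\beta=b_m/\|b_m\|$. We have $g_0^2=\chi^2/(1+\tau_m)$ and $\|G\|^2/g_0^2\le\tau_m$. Put $C=\|\eta'\|^2/\chi^2$, a ratio of independent $\chi^2_{p-1}$ and $\chi^2_N$ variables. Jensen's inequality over the sign of $\eta'$ gives, for $\alpha>0$,
$$\mathbb E\frac1{\alpha+\tau_{m+1}}\ge\mathbb E\frac1{\alpha+(1+\tau_m)(\sin^2\theta+C\cos^2\theta)} .$$

For $c>0$, the function $u\mapsto\mathbb E\,(c+u+(1-u)C)^{-1}$ is convex on $[0,1]$. Its derivative at zero is
$$\mathbb E\frac{C-1}{(c+C)^2}\ge\frac{\mathbb E[C^{-1}-C^{-2}]}{(c+1)^2}=\frac{N}{(c+1)^2(p-3)}\Big(1-\frac{N+2}{p-5}\Big)\ge0 .$$
The first inequality holds pointwise, because $C/(c+C)$ is increasing in $C$. The last uses $p-N=d-n\ge7$. So the function is minimized at $u=0$. Taking $u=\sin^2\theta$ and $c=\alpha/(1+\tau_m)$ gives
$$\mathbb E\frac1{\alpha+\tau_{m+1}}\ge\mathbb E\frac{C^{-1}}{(1+\alpha/C)+\tau_m},$$
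with equality for the Krylov probe.

**Induction.** The variable $C$ is independent of $\tau_m$, so the right side is a positive mixture of expectations $\mathbb E(\alpha'+\tau_m)^{-1}$ with $\alpha'>0$. The law of $\tau_0$ does not depend on the method. By induction, the Krylov method minimizes $\mathbb E(\alpha+\tau_m)^{-1}$ for all $\alpha>0$ and $m\le k-1$. Taking $\alpha=1$ in (18) proves Theorem 4. □
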